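\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\leak}{\mathcal{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\OI}{\mathsf{OI}}
\newcommand{\Unif}{\mathsf{U}}
\newcommand{\arb}{\mathtt{arb}}
\newcommand{\sell}{\mathtt{sell}}

\title{How should a laminated batch be shuffled?}
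\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Macpherson's laminated batch model, liquidity orders alternate with arbitrage orders that reset the price. An arbitrageur who might hold two adjacent slots shades the price against the order expected to come next. Since an arbitrage order is a program, it can improve its forecast by checking which orders have already been filled. We ask how a venue should shuffle a batch against such card counting. We assume public order sizes, linear price impact, and slots allocated by independent lotteries with no monopolist. The traders' total expected loss from manipulation is then proportional to an imbalance term, which no shuffle affects, plus a term that we call \emph{leakage}.

The uniform shuffle of $K$ orders of variance $\sigma^2$ leaks about $\sigma^2\log K$. We introduce \emph{outside-in} shuffles, which always execute the highest or the lowest pending order. One of them comes within a factor $32$ of the least possible leakage on every batch. Another has asymptotically optimal leakage, given by an explicit formula, on large batches with no dominant order and with a positive fraction of orders well to each side of the mean. For sizes sampled independently from a nondegenerate law of finite variance, the leakage of the uniform shuffle is asymptotically optimal if and only if that law has exactly two values. If the law has a density bounded below near its mean, the optimal leakage converges to a finite constant.
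\end{abstract}

\begin{quote}
\emph{Patience, and shuffle the cards.}\hfill Cervantes, \emph{Don Quixote}, II.23.
\end{quote}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Random ordering is a standard defence against sandwich attacks \cite{alpos,siddiqui}. An attacker who cannot tell which order comes next cannot tell which way to push the price. The uniform distribution is the obvious way to create this uncertainty.

On a programmable blockchain, however, the attacker need not decide before the shuffle. The attacking transaction is code. It runs when part of the batch has already executed, and it can inspect the result. If the contents of the batch are known, the attacker is in the position of a card player who knows the deck and has seen every card dealt so far. Is the uniform shuffle still the best defence?

\subsection{Counting cards in a laminated batch}

\paragraph{Laminated batches}
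In the model of \cite{macpherson}, $K$ liquidity orders are interleaved with $K+1$ arbitrage slots. The holder of a slot moves the pool to a price of their choice and hedges on a deep reference market. The benchmark is \emph{passthrough pricing}, in which every holder chooses the reference price. A holder who has some chance of also holding the next slot departs from this benchmark in order to sandwich the order in between.

Quotes in \cite{macpherson} are fixed before execution, and it is argued there that a uniformly random ordering makes it pointless to vary them from slot to slot. Yet the same paper suggests implementing arbitrage orders as wrapper contracts that read the state of the pool when they run. Such a contract can choose its target price at that moment too. We allow it to do so, and we treat the distribution of the ordering as the venue's design variable.

\paragraph{Card counting}
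Write each signed order size as the batch mean $\bar r$ plus a deviation, and let $\sigma^2$ be the mean squared deviation. The deviations sum to zero, so those already executed determine the sum of those still pending. Under the uniform shuffle, when $n$ orders remain and $n$ is small relative to $K$, the next deviation has a predictable part of size about $\sigma/\sqrt n$. Losses are quadratic in this quantity, and their sum over the batch is of order $\sigma^2\log K$. Most of that sum comes from the last few orders.

\paragraph{Outside-in shuffles}
This suggests keeping the orders closest to the mean for the end. Sorting will not do, because a deterministic ordering is perfectly predictable. Instead, let the venue toss a biased coin at each step and execute either the highest or the lowest pending order. It sets the bias so that the expected deviation of the next order is $\gamma$ times the mean pending deviation, or as near to this as possible. We call this the \emph{outside-in shuffle with gain $\gamma$}, written $\OI_\gamma$.

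\subsection{Results}

Throughout this summary, order sizes are public and price impact is linear with slope $\lambda$. Each slot goes independently to arbitrageur $i$ with probability $w_i<1$. Let $m_n$ be the conditional expectation of the next order's deviation when $n$ orders remain. The \emph{leakage} of a shuffle $\pi$ is $\leak(\pi)=\sum_n\E m_n^2$, and $\leak^*$ is its minimum over all shuffles.

\begin{theorem*}[Equilibrium loss, \ref{thm:eq}]
There is a unique subgame perfect equilibrium. In it, the traders' total expected loss relative to passthrough pricing is
\[
\lambda\kappa\,\bigl(K\bar r^2+\leak(\pi)\bigr),\qquad \kappa=\sum_i\frac{w_i^2}{1-w_i}.
\]
\end{theorem*}

The best shuffle therefore does not depend on the market shares of the arbitrageurs. Our first main result determines its leakage up to a constant factor.

\begin{theorem*}[Arbitrary batches, \ref{thm:all}]
For every batch, an explicit quantity $\Gamma\ge\sigma^2$ satisfies
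\[
\Gamma/4\le\leak^*\le\leak(\OI_2)\le 8\Gamma .
\]
\end{theorem*}

The second is sharp. Slide a window of $n$ consecutive orders along the sorted batch, allowing fractional orders at its two ends, until the deviations inside it sum to zero. Let $V(n)$ be the sum of their squares.

\begin{theorem*}[Large batches, \ref{thm:sharp}]
Let $K\to\infty$, with $\sigma>0$. Suppose that every deviation is $o(\sigma\sqrt K)$, uniformly, and that for some fixed $\delta>0$ at least $\delta K$ orders lie $\delta\sigma$ or more from the mean on each side. Then
\[
\leak^*\sim\leak(\OI_1)\sim\sum_{n=1}^K\frac{V(n)-V(n-1)}{n}.
\]
\end{theorem*}

\begin{corollary*}[Sampled order sizes, \ref{cor:iid}]
Let the sizes be independent samples from a nondegenerate law of finite variance, and let $K\to\infty$. Almost surely, the leakage of the uniform shuffle is asymptotically optimal if and only if the law has exactly two values. If the law has a density bounded below near its mean, then $\leak(\OI_1)$ converges to a finite constant, whereas the leakage of the uniform shuffle grows like $\log K$.
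\end{corollary*}

\begin{remark*}
The shuffle controls only one of the two terms in the loss. For sampled flow with mean zero, the imbalance term $K\bar r^2$ has bounded expectation. If the density condition also holds, the outside-in shuffle reduces the whole loss from order $\log K$ to a quantity bounded in probability. For flow with a nonzero mean, the imbalance term has order $K$ and dominates the leakage of either shuffle.
\end{remark*}

We also treat exponential price impact, where the equilibrium price is a conditional version of the zeta value of \cite{macpherson}. In \S\ref{sec:gen} we consider small orders on other smooth curves, and a monopolist confined to a price band.

\subsection{Related work}

\paragraph{Sandwiches and sequencing}
The market, the payoffs and the lottery are taken from \cite{macpherson}. Our equilibrium condition is the lamination equation of that paper with a conditional expectation in place of an unconditional one. Random ordering is proposed as a defence in \cite{alpos,siddiqui}. Sandwiching under limited information is modelled in \cite{gogol,lin} and measured in \cite{heimbach}. To our knowledge, none of these works optimises the distribution of the ordering. The greedy sequencing rule of \cite{ferreira} also uses the contents of orders to sequence them, with the different aim of constraining a block producer.

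\paragraph{Selection bias}
The closest mathematical precedent is in the design of clinical trials. Blackwell and Hodges \cite{blackwell} asked how to order equal numbers of two treatments so that the next one is hard to guess. Their answer, the truncated binomial design, is the special case of our rule against a monopolist in which half the orders are $+1$ and half are $-1$. Stigler \cite{stigler} argued in favour of uniformly random allocation when the bias is proportional to the predictability. Both papers concern two values, and on a two-valued batch $\OI_1$ produces the same sequence of sizes, in law, as the uniform shuffle. Our results cover arbitrary real values and show that the two-valued case is exceptional.

\paragraph{Card guessing}
Diaconis and Graham \cite{diaconis} analysed guessing with feedback from a uniformly shuffled deck. Spiro \cite{spiro} found the optimal dealer when the guesser scores a point for naming the next card, and that dealer is also not uniform. Menuhin and Naor \cite{menuhin} study dealers with limited memory. Cards in these games are labels, so the geometry of values that drives our results plays no part.

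\paragraph{Tools}
Steering towards the mean of what remains is the discrete form of the drift of a Brownian bridge. The window that defines $V(n)$ is the \emph{shadow} of an atom, in the terminology of Beiglb\"ock and Juillet \cite{beiglbock}. We prove the properties of it that we need.

\subsection{Future directions}
\begin{itemize}
\item We do not identify the exact minimiser for finite $K$, and we do not claim that the factor $32$ is sharp.
\item We minimise the total loss and take the orders as given. A shuffle that depends on sizes may distribute the loss unevenly, and may give traders a reason to split their orders.
\item With several assets, orders become vectors. A natural analogue of our rule would draw from the extreme points of the pending set.
\end{itemize}

\section{Model}

\subsection{Markets}

We measure the pool's reserve of the risky asset by its displacement $s$ from the level at which the marginal price $\phi(s)$ equals the reference price $p=\phi(0)$. As in \cite{macpherson}, there are no fees, $p$ is constant during the batch, and the \emph{opportunity cost} is
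\[
C(s)=\int_0^s\bigl(p-\phi(u)\bigr)\,du .
\]
An arbitrageur who moves the pool from $s$ to $s'$ and hedges at $p$ earns $C(s)-C(s')$. An order of signed size $r$, positive for a sale, moves the pool from $s$ to $s+r$. Relative to execution from $0$, its owner loses
\[
\ell(s,r)=\int_0^r\bigl(\phi(u)-\phi(s+u)\bigr)\,du .
\]

Until \S\ref{sec:gen} we take $\phi=p-\lambda g$ on $\R$, with $\lambda>0$, in one of two forms:
\begin{itemize}
\item \emph{linear impact}, where $g(s)=s$ and we put $\beta=0$;
\item \emph{exponential impact} $\phi(s)=pe^{-\beta s}$, where $\beta=\lambda/p>0$ and $g(s)=(1-e^{-\beta s})/\beta$.
\end{itemize}
In both cases $g'=1-\beta g$, and
\begin{equation}\label{eq:g}
g(s+r)=g(s)+g(r)-\beta g(s)g(r),\qquad \ell(s,r)=\lambda\, g(s)\,g(r).
\end{equation}

\subsection{Game}

A batch consists of $K\ge2$ publicly known sizes $r_1\le\dots\le r_K$. We call the index of an order its \emph{rank}. It is convenient to count time downwards, so that slot $n$ is the arbitrage slot at which $n$ orders are pending. The batch executes as
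\[
\arb(s_K),\ \sell(r_{h_K}),\ \arb(s_{K-1}),\ \dots,\ \sell(r_{h_1}),\ \arb(s_0).
\]
A \emph{shuffle} $\pi$ is any law for the permutation $(h_K,\dots,h_1)$. It is public and may depend on the sizes. Write $S_n=\{h_n,\dots,h_1\}$ for the pending set, and $\F_n$ for the $\sigma$-field generated by $h_K,\dots,h_{n+1}$.

The arbitrageurs have weights $w_i\in(0,1)$ summing to $1$. For $n=K,\dots,0$, the following steps occur.
\begin{enumerate}
\item Slot $n$ goes to arbitrageur $i$ with probability $w_i$, independently of the past and of the shuffle.
\item The holder observes all earlier events, chooses $s_n\in\R$, and earns $C(s_{n+1}+r_{h_{n+1}})-C(s_n)$. For $n=K$, the first term is the opportunity cost of the initial state.
\item If $n\ge1$, the order $h_n$ is drawn from its conditional law under $\pi$ given $\F_n$.
\end{enumerate}
Arbitrageurs maximise their expected total earnings. The traders' loss is $\loss(\pi)=\E\sum_{n=1}^K\ell(s_n,r_{h_n})$.

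\subsection{Interpretation}

A strategy is a program submitted before the batch runs. The venue may draw the permutation and the lottery in advance, provided that programs cannot read the outcomes for later positions.

The information we give to arbitrageurs is not far-fetched. Some order flow auctions disclose whole transactions to approved searchers \cite[\S2.3]{heimbach}. A program that knows the senders can read their balances to learn who has been filled. Against the uniform shuffle, it needs only its position and one running total.

\subsection{Shuffles}

Put $y_h=g(r_h)$. Under linear impact this is the size of the order, and under exponential impact it is the order's proceeds at passthrough pricing divided by $p$. Let $\bar y$ be the mean of the $y_h$, and set
\[
z_h=y_h-\bar y,\qquad \sigma^2=\frac1K\sum_hz_h^2 .
\]
For a set $S$ of orders, let $R(S)=\sum_{h\in S}z_h$ and $Q(S)=\sum_{h\in S}z_h^2$. We abbreviate
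\[
R_n=R(S_n),\quad Q_n=Q(S_n),\quad \mu_n=R_n/n,\quad X_n=z_{h_n},\quad m_n=\E[X_n\mid\F_n].
\]
Note that $R_K=0$. The least and greatest pending deviations are $\underline z_n$ and $\overline z_n$. We write $\|\cdot\|$ for the $L^2$ norm and $H_K=\sum_{n\le K}1/n$.

\begin{definition}[Leakage]
The \emph{leakage} of $\pi$ is $\leak(\pi)=\sum_{n=1}^K\E m_n^2$. Its minimum over all shuffles of the batch is $\leak^*$.
\end{definition}

\begin{example}[Uniform shuffle]\label{ex:unif}
Under the uniform shuffle $\Unif$ we have $m_n=\mu_n$, the mean of a sample drawn without replacement. Hence
\[
\leak(\Unif)=\sum_{n=1}^K\frac{\sigma^2}{n}\cdot\frac{K-n}{K-1}=\frac{K}{K-1}\,(H_K-1)\,\sigma^2 .
\]
By comparison, a deterministic ordering leaks $K\sigma^2$.
\end{example}

\begin{definition}[Outside-in shuffle]
Let $t$ be the point of $[\underline z_n,\overline z_n]$ nearest to $\gamma\mu_n$. The shuffle $\OI_\gamma$ executes the pending order of highest rank with probability $(t-\underline z_n)/(\overline z_n-\underline z_n)$, and otherwise the one of lowest rank. If $\underline z_n=\overline z_n$, it executes the one of highest rank.
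\end{definition}

Under $\OI_\gamma$ we have $m_n=t$, and $S_n$ is always a run of consecutive ranks. Once the orders are sorted, the shuffle takes $O(K)$ operations to sample. It uses neither the quotes nor the weights.

\subsection{Solution}

Let $\omega_i=w_i/(1-w_i)$, $\kappa=\sum_iw_i\omega_i$ and $\eta=\beta\max_i\omega_i\max_h|y_h|$. Under linear impact $\eta=0$.

\begin{theorem}\label{thm:eq}
If $\eta<1$, the game has a unique subgame perfect equilibrium. In it $s_0=0$, and if $i$ holds slot $n\ge1$ then
\begin{equation}\label{eq:quote}
g(s_n)=\frac{\omega_i\tilde m_n}{1+\beta\omega_i\tilde m_n},\qquad \tilde m_n=\bar y+m_n .
\end{equation}
The traders' loss satisfies
\[
\frac{\lambda\kappa\,(K\bar y^2+\leak(\pi))}{1+\eta}\ \le\ \loss(\pi)\ \le\ \frac{\lambda\kappa\,(K\bar y^2+\leak(\pi))}{1-\eta}.
\]
\end{theorem}

\begin{proof}
We use backward induction. The holder of slot $0$ minimises $C$, so $s_0=0$. Suppose that the quotes after slot $n$ are as stated. They then do not depend on $s_n$, so the holder $i$ of slot $n$ maximises
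\begin{equation}\label{eq:obj}
w_i\,\E[C(s+r_{h_n})\mid\F_n]-C(s).
\end{equation}
Since $C'=\lambda g$, equation \eqref{eq:g} shows that the derivative of \eqref{eq:obj} is
\[
\lambda(1-w_i)\bigl(\omega_i\tilde m_n-(1+\beta\omega_i\tilde m_n)\,g(s)\bigr).
\]
We have $|\beta\omega_i\tilde m_n|\le\eta<1$. The function $g$ is strictly increasing, and its range contains the right side of \eqref{eq:quote}. So the derivative changes sign once, from positive to negative, at the point \eqref{eq:quote}.

By \eqref{eq:g} again,
\[
\loss(\pi)=\lambda\sum_n\sum_iw_i\,\E\frac{\omega_i\tilde m_n^2}{1+\beta\omega_i\tilde m_n}.
\]
Each denominator lies in $[1-\eta,1+\eta]$. Finally, $\sum_n\E m_n=\sum_hz_h=0$, so $\sum_n\E\tilde m_n^2=K\bar y^2+\leak(\pi)$.
\end{proof}

Under exponential impact, \eqref{eq:quote} can be rewritten as
\[
\frac{\phi(s_n)}{p}=\frac{1-w_i}{1-w_i\,\E[e^{-\beta r_{h_n}}\mid\F_n]}.
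\]
This is the zeta value of \cite{macpherson}, evaluated on the conditional law of the next order. Under linear impact, if quotes could depend only on the position, the uniform shuffle would give a loss of exactly $\lambda\kappa K\bar y^2$. Leakage is thus the extra cost of letting arbitrageurs count.

It remains to minimise $\leak$. Two lemmas do most of the work. For an integer $L\ge0$ and a sequence $u$ with $u_0=0$, define
\begin{equation}\label{eq:bracket}
\langle u\rangle_L=\sum_{n=1}^K\frac{u_n-u_{n-1}}{n+L}=\sum_{n=1}^{K-1}\frac{u_n}{(n+L)(n+L+1)}+\frac{u_K}{K+L},
\end{equation}
and write $\langle u\rangle=\langle u\rangle_0$. The second expression shows that $\langle u\rangle_L$ is increasing in each $u_n$.

\begin{lemma}[Accounting]\label{lem:acc}
For any shuffle, put $f_n=\E[Q_n+R_n^2]$. Then $f_0=0$, $f_K=K\sigma^2$ and $f_n-f_{n-1}=2\E[R_nm_n]$. In particular,
\[
\langle f\rangle_L=2\sum_{n=1}^K\frac{\E[R_nm_n]}{n+L},\qquad \langle f\rangle=2\sum_{n=1}^K\E[\mu_nm_n].
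\]
\end{lemma}

\begin{proof}
We have $Q_{n-1}+R_{n-1}^2=Q_n-X_n^2+(R_n-X_n)^2=Q_n+R_n^2-2R_nX_n$, and $R_n$ is $\F_n$-measurable.
\end{proof}

Extend $R$ and $Q$ linearly to \emph{fractional sets} $x\in[0,1]^K$, whose \emph{mass} is $\sum_hx_h$. Call $x$ a \emph{window with ends $a\le b$} if $x_h=1$ whenever $a<z_h<b$, and $x_h=0$ whenever $z_h\notin[a,b]$. Under an outside-in shuffle, $S_n$ is a window with ends $\underline z_n,\overline z_n$.

\begin{lemma}[Windows]\label{lem:win}
If $x$ is a window with ends $a,b$, and $x'$ is a fractional set of the same mass, then
\[
Q(x)-Q(x')\le(a+b)\bigl(R(x)-R(x')\bigr).
\]
\end{lemma}

\begin{proof}
For every $h$ we have $(x_h-x'_h)(z_h-a)(z_h-b)\le0$. Sum over $h$. The terms in $ab$ cancel because the masses agree.
\end{proof}

\subsection{Arbitrary batches}

Define
\[
W(n)=\min_{|S|=n}\bigl(Q(S)+R(S)^2\bigr),\qquad \Gamma=\langle W\rangle=\sigma^2+\sum_{n=1}^{K-1}\frac{W(n)}{n(n+1)} .
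\]
Thus $W(n)$ is small when the batch contains $n$ orders that are close to the mean and nearly cancel.

\begin{theorem}\label{thm:all}
For every batch, $\sigma^2/4\le\Gamma/4\le\leak^*\le\leak(\OI_2)\le8\Gamma$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take any shuffle. Since $R_n=\sum_{j\le n}X_j$ is $\F_n$-measurable, we have $R_n=\sum_{j\le n}\E[m_j\mid\F_n]$. Hence $\|\mu_n\|\le\frac1n\sum_{j\le n}\|m_j\|$. Hardy's inequality states that $\sum_n(\frac1n\sum_{j\le n}c_j)^2\le4\sum_nc_n^2$ for nonnegative $c_n$ \cite{hlp}, so $\sum_n\|\mu_n\|^2\le4\leak$. As $W(n)\le f_n$, Lemma \ref{lem:acc} and Cauchy--Schwarz give
\[
\Gamma\le\langle f\rangle\le2\sum_n\|\mu_n\|\,\|m_n\|\le4\leak .
\]

\emph{Upper bound.} Now use $\OI_2$. We claim that on every path and for every $n\ge1$,
\begin{equation}\label{eq:drift}
m_n^2\le2\mu_nm_n,\qquad Q_n+R_n^2\le2W(n)+\tfrac32(n+1)R_nm_n .
\end{equation}
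Drop the index $n$, and let $a\le b$ be the ends of the pending window. By symmetry we may assume $R\ge0$. Then $m=\min\{2\mu,b\}\ge0$, which gives the first inequality. For the second, note that $nRm=2R^2$ when $m=2\mu$.

Suppose first that $a\ge0$. If $m=2\mu$, then $Q\le R^2$, so $Q+R^2\le nRm$. If $m=b$, then $Q\le bR$ and $R\le nb$, so $Q+R^2\le(n+1)Rm$.

Suppose next that $a<0$. Since $b\ge0$, we have $|a+b|\le\sqrt Q$. Let $T$ attain the minimum $W(n)$. Lemma \ref{lem:win} gives
\[
Q\le Q(T)+(a+b)\bigl(R-R(T)\bigr).
\]
If $m=2\mu$, bound the last term by $Q/2+R^2+R(T)^2$. This gives $Q\le2W(n)+2R^2$, and hence $Q+R^2\le2W(n)+\frac32nRm$. If $m=b$, bound it by $bR+Q/2+R(T)^2/2$. This gives $Q\le2W(n)+2bR$. As $R\le(n-1)b$, we obtain $Q+R^2\le2W(n)+(n+1)Rm$. In all four cases \eqref{eq:drift} holds.

Taking expectations and using Lemma \ref{lem:acc}, we get
\[
\frac{f_n}{n(n+1)}\le\frac{2W(n)}{n(n+1)}+\frac32\,\E[\mu_nm_n].
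\]
Sum over $n<K$ and add $f_K/K=W(K)/K$. The result is $\langle f\rangle\le2\Gamma+\frac34\langle f\rangle$, so $\langle f\rangle\le8\Gamma$. The first inequality of \eqref{eq:drift} gives $\leak(\OI_2)\le\langle f\rangle$.
\end{proof}

\begin{example}[One outsized order]\label{ex:whale}
Let $K-1$ of the $y_h$ be equal, and let the last exceed them by $A$. Then $\sigma^2=(K-1)A^2/K^2$, and $W(n)\le n(n+1)A^2/K^2$ for $n<K$. So $\Gamma\le2\sigma^2$ and $\leak(\OI_2)\le16\sigma^2$. On the other hand, $\OI_1$ and $\Unif$ both have $m_n=\mu_n$, which on a two-valued batch determines the law of the sequence of sizes. Both therefore leak about $\sigma^2\log K$. This is why a guarantee for all batches uses the larger gain.
\end{example}

\subsection{Large batches}

For real $n\in[0,K]$, define
\[
V(n)=\min\Bigl\{Q(x):x\in[0,1]^K,\ \sum_hx_h=n,\ R(x)=0\Bigr\},\qquad J=\langle V\rangle .
\]
Mixing feasible points shows that $V$ is convex. It is nonnegative, with $V(0)=0$ and $V(K)=K\sigma^2$. Hence the increments $v_n=V(n)-V(n-1)$ are nonnegative and nondecreasing, and $V(n)/n$ is nondecreasing and at most $\sigma^2$. Also $J=\sum_nv_n/n\ge\sigma^2$.

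To find the minimiser for an integer $n\ge1$, let $x_h$ be the length of $(h-1,h)\cap(t,t+n)$. As $t$ runs from $0$ to $K-n$, the sum $R(x)$ moves continuously from a nonpositive to a nonnegative value. Choose $t$ so that it vanishes. The resulting \emph{balanced window} meets at most $n+1$ consecutive ranks. Its ends $a_n\le0\le b_n$ are the least and greatest $z_h$ with $x_h>0$. By Lemma \ref{lem:win} it attains $V(n)$, and
\begin{align}
Q_n&\ge V(n)+(a_n+b_n)R_n&&\text{for every shuffle},\label{eq:low}\\
Q_n&\le V(n)+(\underline z_n+\overline z_n)R_n&&\text{for every outside-in shuffle}.\label{eq:up}
\end{align}

We shall twice use Chebyshev's sum inequality \cite{hlp}: for positive weights $p_n$, nondecreasing $u_n$ and nonincreasing $u'_n$,
\[
\Bigl(\sum p_n\Bigr)\Bigl(\sum p_nu_nu'_n\Bigr)\le\Bigl(\sum p_nu_n\Bigr)\Bigl(\sum p_nu'_n\Bigr).
\]

\begin{lemma}\label{lem:mart}
Under $\OI_1$, with $\leak=\leak(\OI_1)$, we have for every $n\ge1$
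\[
\|\mu_n\|^2\le\frac{\leak}{n},\qquad \|\mu_n\|^2\le\frac{2\leak}{H_{K-1}} .
\]
\end{lemma}

\begin{proof}
Here $m_n=\mu_n$, and $\mu_{n-1}=\mu_n-(X_n-\mu_n)/(n-1)$ for $n\ge2$. So $\mu_K,\dots,\mu_1$ is a martingale starting at $0$. Since $X_n$ is one of the two ends of the window,
\[
d_n:=\E(X_n-\mu_n)^2=\E\bigl[(\overline z_n-\mu_n)(\mu_n-\underline z_n)\bigr].
\]
Orthogonality of the increments, and then summation over $n$, give
\[
\|\mu_n\|^2=\sum_{j=n+1}^K\frac{d_j}{(j-1)^2},\qquad \leak=\sum_{n=1}^K\|\mu_n\|^2=\sum_{j=2}^K\frac{d_j}{j-1}.
\]
Thus $\|\mu_n\|$ is nonincreasing in $n$, which proves the first bound.

The windows are nested, so
\[
d_{n-1}\le\E\bigl[(\overline z_n-\mu_{n-1})(\mu_{n-1}-\underline z_n)\bigr]\le d_n ,
\]
where the second step is Jensen's inequality given $\F_n$. Chebyshev's sum inequality with weights $1/(j-1)$ now yields
\[
\|\mu_n\|^2\le\sum_{j=2}^K\frac{d_j}{(j-1)^2}\le\frac{\leak}{H_{K-1}}\sum_{j\ge2}\frac1{(j-1)^2}\le\frac{2\leak}{H_{K-1}}.\qedhere
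\]
\end{proof}

\begin{theorem}\label{thm:sharp}
Consider a sequence of batches with $K\to\infty$ and $\sigma>0$. Suppose that:
\begin{enumerate}
\item $\max_h|z_h|=o(\sigma\sqrt K)$;
\item for some fixed $\delta>0$, at least $\delta K$ orders have $z_h\ge\delta\sigma$, and at least $\delta K$ have $z_h\le-\delta\sigma$.
\end{enumerate}
Then $\leak^*/J\to1$ and $\leak(\OI_1)/J\to1$.
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$, and put
\[
M=\max_h|z_h|,\qquad B=\sqrt{2/\delta},\qquad n_0=\lfloor\delta K/2\rfloor .
\]
By the first hypothesis, $M^2/n_0\to0$. Fewer than $\delta K/2$ orders have $|z_h|>B$. So a run of at most $n_0+1$ consecutive ranks that contains an order with $z_h>B$ lies within the top $\delta K$ ranks. By the second hypothesis, and by symmetry, we have:
\begin{quote}
$(*)$ If a run of at most $n_0+1$ consecutive ranks contains an order with $|z_h|>B$, then its deviations are all at least $\delta$ or all at most $-\delta$.
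\end{quote}
Put $t_n=a_n+b_n$. A balanced window has sum zero, so $(*)$ gives $|t_n|\le B$ for $n\le n_0$. For all $n$ we have $|t_n|\le M$.

\emph{Lower bound.} Take any shuffle. Fix $\varepsilon\in(0,1)$ and an integer $L\ge1$, and let $c_n=1/((n+L)(n+L+1))$. By \eqref{eq:low}, for $n<K$,
\[
f_n\ge V(n)+(1-\varepsilon)\E R_n^2-\frac{t_n^2}{4\varepsilon},
\]
while $f_K=V(K)$ and $R_K=0$. Apply \eqref{eq:bracket} and Lemma \ref{lem:acc}:
\begin{align*}
\langle V\rangle_L-\frac1{4\varepsilon}\sum_{n<K}c_nt_n^2
&\le\sum_{n<K}\E\Bigl[\frac{2R_nm_n}{n+L}-(1-\varepsilon)c_nR_n^2\Bigr]\\
&\le\sum_{n<K}\frac{n+L+1}{(1-\varepsilon)(n+L)}\,\E m_n^2\ \le\ \frac{1+1/L}{1-\varepsilon}\,\leak .
\end{align*}
The middle step maximises a quadratic in $R_n$. On the left, splitting the sum at $n_0$ gives $\sum c_nt_n^2\le B^2/L+M^2/n_0$. Chebyshev's sum inequality with weights $1/n$ gives
\[
J-\langle V\rangle_L=\sum_{n=1}^K\frac1n\cdot v_n\cdot\frac{L}{n+L}\le\frac{J}{H_K}\sum_{n\ge1}\frac{L}{n(n+L)}=\frac{H_L}{H_K}\,J .
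\]
These estimates do not depend on the shuffle. Since $J\ge1$, they imply
\[
\liminf_{K\to\infty}\frac{\leak^*}{J}\ge\frac{1-\varepsilon}{1+1/L}\Bigl(1-\frac{B^2}{4\varepsilon L}\Bigr).
\]
Let $L\to\infty$ and then $\varepsilon\to0$, to obtain $\liminf\leak^*/J\ge1$.

\emph{Upper bound.} Use $\OI_1$ and write $\leak$ for its leakage. By Theorem \ref{thm:all}, $\leak\ge1/4$. Lemma \ref{lem:acc} gives $\langle f\rangle=2\leak$. Also $\langle\E R^2\rangle=\sum_n\frac{n}{n+1}\|\mu_n\|^2\le\leak$. Subtracting, we get $\leak\le\langle\E Q\rangle$. With $T_n=\underline z_n+\overline z_n$, inequality \eqref{eq:up} then yields
\begin{equation}\label{eq:err}
\leak\le J+\sum_{n<K}\frac{\|T_n\|\,\|\mu_n\|}{n+1}.
\end{equation}
It suffices to show that the sum is $o(\leak)$.

For any integer $L\ge1$, Cauchy--Schwarz gives $\sum_{n>L}\|\mu_n\|/(n+1)\le\sqrt{\leak/L}$. Since $|T_n|\le2M$, the terms of \eqref{eq:err} with $n>n_0$ contribute at most $2M\sqrt{\leak/n_0}=o(\leak)$.

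For $n\le n_0$ we have $S_n\subseteq S_{n_0}$. By $(*)$, $|T_n|\le2B$ unless $|\mu_{n_0}|\ge\delta$. By Lemma \ref{lem:mart}, that event has probability at most $\leak/(n_0\delta^2)$. Therefore, uniformly in $n\le n_0$,
\[
\|T_n\|\le2B+\frac{2M}{\delta}\sqrt{\leak/n_0}=O(\sqrt{\leak}).
\]
Using the second bound of Lemma \ref{lem:mart} for $n\le L$, we also have
\[
\sum_n\frac{\|\mu_n\|}{n+1}\le\sqrt{\leak}\,\Bigl(H_L\sqrt{2/H_{K-1}}+L^{-1/2}\Bigr).
\]
As $L$ is arbitrary, this is $o(\sqrt{\leak})$. So the terms with $n\le n_0$ also contribute $o(\leak)$, and $\limsup\leak(\OI_1)/J\le1$.
\end{proof}

\subsection{Trader experience}

Let the values $y_h$ be the first $K$ terms, sorted, of an independent sample from a law $\nu$ of variance $\tau^2\in(0,\infty)$. The realised values are still public. Translation does not affect leakage, so we take $\nu$ to have mean zero.

Let $(-\alpha_-,\alpha_+)$ be the gap in the support of $\nu$ that contains $0$, with $\alpha_\pm=0$ if $0$ belongs to the support. Let $q$ be the quantile function of $\nu$. For $0<u<1$ put
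\[
V_\nu(u)=\int_t^{t+u}q^2,\qquad\text{where $t\in[0,1-u]$ is chosen so that }\int_t^{t+u}q=0 .
\]
The choice of $t$ does not matter, because between two solutions the nonnegative function $q(\cdot+u)-q$ vanishes almost everywhere.

\begin{corollary}\label{cor:iid}
Almost surely, as $K\to\infty$, we have $\leak(\OI_1)/\leak^*\to1$ and the following statements hold.
\begin{enumerate}
\item $\leak^*/\log K\to\alpha_-\alpha_+$ and $\leak(\Unif)/\log K\to\tau^2$. The two limits agree if and only if $\nu$ is supported on two points.
\item If $\nu$ has a density bounded below by a positive constant near $0$, then
\[
\leak^*\ \longrightarrow\ \tau^2+\int_0^1\frac{V_\nu(u)}{u^2}\,du\ <\ \infty .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Almost surely $\bar y\to0$, $\sigma\to\tau$ and $\max_h|y_h|=o(\sqrt K)$. Also $\nu$ charges both open half-lines. So Theorem \ref{thm:sharp} applies, and it suffices to study
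\[
J=\sigma^2+\sum_{n<K}\frac{V(n)}{n(n+1)} .
\]
We use one elementary bound. Suppose that at least $n$ deviations lie in $[-a,0]$ and at least $n$ lie in $[0,b]$. A convex combination of two such $n$-sets has sum zero, and $z^2\le(b-a)z+ab$ on $[-a,b]$. Hence
\begin{equation}\label{eq:ab}
V(n)\le n\,ab .
\end{equation}

\emph{Part 1.} Fix $\rho>0$. We claim that there is $\varepsilon>0$ such that $V(n)/n\le\alpha_-\alpha_++O(\rho)$ for all large $K$ and all $n\le\varepsilon K$, where $\rho\le1$ and the implied constant depends only on $\nu$. If $\alpha_\pm>0$, apply \eqref{eq:ab} with $a=\alpha_-+\rho$ and $b=\alpha_++\rho$. If $\alpha_\pm=0$, a positive fraction of the deviations lie in $[-\rho,0]$ or in $[0,\rho]$. A positive fraction also lie on the opposite side of $0$, within a distance that depends only on $\nu$. Again \eqref{eq:ab} applies.

Since $V(n)\le n\sigma^2$, the terms with $n>\varepsilon K$ contribute $O(1)$ to $J$. Thus $\limsup J/\log K\le\alpha_-\alpha_+$.

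For the reverse bound we may assume $\alpha_\pm>0$. Put $a=\alpha_-+\bar y$ and $b=\alpha_+-\bar y$. No deviation lies in $(-a,b)$, so $z_h^2\ge(b-a)z_h+ab$ for all $h$. Therefore $V(n)\ge nab$ and $J\ge abH_K$.

The limit for $\Unif$ is Example \ref{ex:unif}. Finally, $\tau^2-\alpha_-\alpha_+=\int(z+\alpha_-)(z-\alpha_+)\,d\nu$. The integrand is nonnegative on the support, and the integral vanishes exactly when $\nu$ is carried by $\{-\alpha_-,\alpha_+\}$.

\emph{Part 2.} The empirical quantile functions of the deviations converge to $q$ almost everywhere. Their $L^2$ norms converge too, so they converge in $L^2(0,1)$. If $n/K\to u\in(0,1)$, every limit point of the rescaled balanced windows is therefore a balanced window for $\nu$, and $V(n)/K\to V_\nu(u)$. By bounded convergence, the terms of $J$ with $\varepsilon K<n<K$ have sum tending to $\int_\varepsilon^1V_\nu(u)u^{-2}\,du$.

Let $c>0$ bound the density from below near $0$, and let $\varepsilon$ be small. The Dvoretzky--Kiefer--Wolfowitz inequality bounds by $2e^{-2Kt^2}$ the probability that the empirical distribution function has uniform error above $t$ \cite{massart}. By Borel--Cantelli, that error is $o(K^{-1/3})$ almost surely.

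So for large $K$ and $K^{2/3}\le n\le\varepsilon K$, the intervals of length $2n/(cK)$ on either side of $\bar y$ each contain at least $n$ sample points. By \eqref{eq:ab}, $V(n)/n\le4n^2/(cK)^2$. For smaller $n$, monotonicity gives $V(n)/n=O(K^{-2/3})$. The terms with $n\le\varepsilon K$ therefore contribute $O(\varepsilon^2)+o(1)$. The same bound gives $V_\nu(u)=O(u^3)$, so the integral is finite. Let $\varepsilon\to0$.
\end{proof}

\begin{example}[Symmetric flow]
If $\nu$ is symmetric and $\hat q$ is the quantile function of the absolute value, then $V_\nu(u)=\int_0^u\hat q^2$. The limit in part 2 becomes $\int_0^1\hat q(u)^2\,du/u$. This is $\frac32\tau^2$ for a uniform law and $\zeta(3)\tau^2\approx1.2\,\tau^2$ for a Laplace law. The uniform shuffle already leaks about $4.2\,\sigma^2$ at $K=100$.
\end{example}

\section{Generalisations}\label{sec:gen}

In this section $y_h=r_h$, so leakage is computed from the sizes themselves.

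\subsection{Other liquidity curves}

For small orders, leakage governs the loss on any smooth, strictly sloped curve. This includes constant product pools.

\begin{proposition}
Let $\phi$ be twice continuously differentiable with $\phi'<0$ on $[-2\rho,2\rho]$, and put $\lambda=-\phi'(0)$. Restrict quotes to $[-\rho,\rho]$. Fix the weights and a batch $r$, and let the order sizes be $\varepsilon r_h$. For small $\varepsilon>0$ the subgame perfect equilibrium is unique, and uniformly over shuffles
\[
\loss(\pi)=\varepsilon^2\lambda\kappa\bigl(K\bar y^2+\leak(\pi)\bigr)+O(\varepsilon^3).
\]
\end{proposition}

\begin{proof}
Backward induction again leads to \eqref{eq:obj}, now with sizes $\varepsilon r_h$. Its derivative is $-(1-w_i)C'(s)+O(\varepsilon)$, and $C'(s)/s$ is bounded below by a positive constant. So every maximiser is $O(\varepsilon)$. In that range the second derivative is $-(1-w_i)\lambda+O(\varepsilon)<0$, and the maximiser is unique. The first-order condition gives $s_n=\varepsilon\omega_i\tilde m_n+O(\varepsilon^2)$. Substitute this into $\ell(s_n,\varepsilon r)=\lambda\varepsilon s_nr+O(\varepsilon^3)$ and sum as in Theorem \ref{thm:eq}.
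\end{proof}

\subsection{Monopoly}

Suppose that one arbitrageur holds every slot, that impact is linear, and that quotes are restricted to $[-\rho,\rho]$. Up to a constant, \eqref{eq:obj} is now $\lambda s\tilde m_n$. The traders' loss under optimal play is therefore
\[
\loss(\pi)=\lambda\rho\,\E D,\qquad D=\sum_{n=1}^K|\tilde m_n| .
\]
Let $\OI_0^{\mathrm{raw}}$ be the outside-in shuffle with gain $0$, applied to the uncentred sizes. It keeps the expected size of the next order at zero for as long as it can. For a balanced batch of orders $\pm1$, it is the design of Blackwell and Hodges \cite{blackwell}.

\begin{proposition}
Consider a sequence of batches with $\Sigma^2=\sum_hr_h^2>0$, $\max_h|r_h|/\Sigma\to0$ and $\sum_hr_h/\Sigma\to x\in\R$. Let $G$ be standard normal. Then both $\min_\pi\loss(\pi)$ and $\loss(\OI_0^{\mathrm{raw}})$ equal
\[
\lambda\rho\,\Sigma\,\bigl(\E|x-G|+o(1)\bigr).
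\]
\end{proposition}

\begin{proof}
Normalise so that $\Sigma=1$, and let $M=\max_h|r_h|$. For any shuffle, $Y=\sum_n(r_{h_n}-\tilde m_n)$ is a sum of martingale differences bounded by $2M$, and $\E Y^2\le1$. We have
\[
D\ge\Bigl|\sum_n\tilde m_n\Bigr|=\Bigl|\sum_hr_h-Y\Bigr| .
\]
Under $\OI_0^{\mathrm{raw}}$ equality holds, because $\tilde m_n=0$ until all pending orders have the same strict sign, and $\tilde m_n$ keeps that sign afterwards. So $\E D$ is bounded for this shuffle, and hence also for an optimal one.

For either of these two shuffles, $|\sum_n(r_{h_n}-\tilde m_n)^2-1|\le3MD$, which tends to $0$ in $L^1$. By the martingale central limit theorem \cite{mcleish}, a sum of martingale differences tends in law to $G$ if the differences are bounded by constants tending to $0$ and their squares have sum tending to $1$ in probability. Thus $Y\to G$ in law. Since $\E Y^2\le1$, it follows that $\E|\sum_hr_h-Y|\to\E|x-G|$. This gives the lower bound for the optimal shuffle, and the matching value for $\OI_0^{\mathrm{raw}}$.
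\end{proof}

\subsection{Private contents}

Return to lottery weights $w_i<1$ and linear impact. Suppose that the batch is random and square integrable, and that the venue sees it. Suppose also that the program in slot $n$ may depend only on a given sub-$\sigma$-field of the one generated by the batch and $\F_n$. The objective is still \eqref{eq:obj}, conditioned on this coarser information. By Jensen's inequality, the loss is at most $\lambda\kappa\,\E[K\bar y^2+\leak(\pi)]$. Our upper bounds therefore remain valid however much of the batch is disclosed.

The lower bounds and the optimality statements do need public contents. If sizes are independent, identically distributed with mean zero, and hidden until they execute, then the uniform shuffle causes no expected loss at all. We leave open the best shuffle for intermediate levels of disclosure.

\end{document}
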